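# Admissible Base Closures for Weak Bisimulation: One Hidden Event Makes Consistency $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equational theory `euttG` of Zakowski, He, Hur and Zdancewic supports incremental proofs of weak bisimilarity of streams. Closing it under the companion of the usual functor makes it inconsistent, so it is built on a hand-picked base closure. This paper asks how far that closure can be enlarged.

We consider reasoning up to a finite-state handler that renames or hides events. Every such technique lies below the usual companion. Nevertheless, deciding whether it can be added consistently to `euttG` is $\Pi^1_1$-complete, even for one handler that hides at most one event of any stream. Deciding whether two individually consistent handlers can be added together is equally hard, and there is no greatest consistent base closure.

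Every consistent closure does lie below a consistent companion of some other functor. For finite sets of handlers, the least closure ordinals of these functors are exactly the ordinals $\omega^\gamma$ with $2\le\gamma<\omega_1^{CK}$.

## 1 Introduction

Up-to techniques shorten coinductive proofs, and large developments need many of them at once. The companion [Pous 2016] makes this manageable. It is the greatest compatible closure, so techniques that have separately been placed below it can be combined freely. It also supports the incremental style of parameterized coinduction [Hur et al. 2013].

Weak bisimilarity calls for more, because rewriting by weak bisimilarity is sound under a visible guard and unsound under an internal one. Zakowski et al. [2020] capture this distinction in the theory `euttG`, which they developed for interaction trees [Xia et al. 2020]. They show that its rules are inconsistent with the usual companion, and they work with a smaller, explicit *base closure*.

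Their result leaves three questions. Is there a greatest base closure, which could take over the role of the companion? If not, is there a complete test, in the spirit of compatibility, for whether a closure can be added? And can a change of functor bring the companion back?

Call a closure *admissible* if it can be added to the rules consistently. This paper answers the three questions for streams.

- **There is no greatest base closure.** Two three-state handlers are admissible separately and inadmissible together (Theorem 4.3).
- **Admissibility is $\Pi^1_1$-complete for finite-state handlers.** Handlers that hide nothing are always admissible. Hardness already holds for a handler that hides at most one event of any stream. It also holds for combining an admissible handler with one fixed admissible handler (Theorem 5.4). No arithmetical criterion is therefore both sound and complete.
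- **The companion can always be recovered, at an ordinal cost.** A closure is admissible exactly when it lies below an admissible companion of some functor defining weak bisimilarity (Theorem 3.2). For admissible finite sets of handlers, the least closure ordinals of such functors are exactly the $\omega^\gamma$ with $2\le\gamma<\omega_1^{CK}$ (Theorem 6.2).

Section 2 recalls the theory and gives a motivating example. Section 3 characterizes admissible closures by ordinal rankings, and Section 4 specializes this to a termination problem on words. Section 5 proves the lower bound and Section 6 determines the ordinals. Section 7 discusses related work. The proofs are in classical set theory and have not been mechanized.

## 2 Background: `euttG` and a Motivating Example

### 2.1 Notations

A *stream* is a finite or infinite sequence of internal steps $\tau$ and visible events $a\in\mathbb N$. Finite streams end with the marker $\epsilon$. The *trace* of a stream is its sequence of events. A *word* is a finite sequence of events, and $\langle\rangle$ is the empty word.

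Let $\top$ be the set of all pairs of streams. For $x=(s,t)$ we write $\tau x=(\tau s,\tau t)$ and $ax=(as,at)$, and we extend this notation to relations. Functors and closures are monotone functions on $\mathcal P(\top)$, ordered pointwise by $\sqsubseteq$.

The relation $\mathtt{euttF}(R)$ is the least one that contains $(\epsilon,\epsilon)$, $\tau R$ and every $aR$, and is closed under prefixing $\tau$ to either component. Weak bisimilarity $\approx$ is the greatest fixed point of $\mathtt{euttF}$. Concretely, $s\approx t$ when $s$ and $t$ have the same trace and either both or neither are finite.

Allowing the extra $\tau$ only on the left defines $\gtrsim$. We have $\tau^n s\gtrsim s$. If $s\gtrsim s'$, then $s\approx s'$ and $s$ begins with at least as many $\tau$s as $s'$.

The theory uses three closures, where $+\!\!+$ is concatenation:

$$
\begin{aligned}
\mathcal U(R)&=\{(s,t)\mid s\approx s',\ t\approx t',\ (s',t')\in R\},\\
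\mathcal D(R)&=\{(s,t)\mid s\gtrsim s',\ t\gtrsim t',\ (s',t')\in R\},\\
\mathcal C(R)&=\{(p+\!\!+s,\ p'+\!\!+t)\mid p\approx p',\ (s,t)\in R\}.
\end{aligned}
$$

The *approximants* of a functor $F$ are $F^0=\top$ and $F^{\alpha+1}=F(F^\alpha)$, with intersections at limits. Its *closure ordinal* is the least $\alpha$ with $F^\alpha=\nu F$. Its *companion* $\mathrm{cpn}_F$ is the greatest closure $clo$ with $clo\circ F\sqsubseteq F\circ clo$.

We rely on two published results.

- The relation $\mathrm{cpn}_F(R)$ is the smallest approximant of $F$ that contains $R$ [Parrow and Weber 2016, Theorem 3.5].
- Well-foundedness of a recursively enumerable relation, given by an index, is $\Pi^1_1$-complete. The rank of such a well-founded relation is below $\omega_1^{CK}$, the first noncomputable ordinal [Rogers 1967, Chapter 16].

### 2.2 Admissible Closures

The relation `euttG` takes a tuple $K=(r_\beta,r_\tau,g_\beta,g_\tau)$ of released and guarded knowledge. Figure 1 states its rules for an arbitrary function $E$ from such tuples to relations. The rule Ret is omitted because it is an instance of Final.

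| Rule | Statement |
|---|---|
| Init | $E(\emptyset,\emptyset,\emptyset,\emptyset)\subseteq{\approx}$ |
| Final | ${\approx}\subseteq E(K)$ |
| Base | $r_\beta\cup r_\tau\subseteq E(K)$ |
| Acc | if $X\subseteq E(r_\beta,r_\tau,g_\beta\cup X,g_\tau\cup X)$, then $X\subseteq E(K)$ |
| $\tau$-Step | $\tau\,E(r_\beta,g_\tau,g_\beta,g_\tau)\subseteq E(K)$ |
| $\beta$-Step | $a\,E(g_\beta,g_\beta,g_\beta,g_\beta)\subseteq E(K)$ |
| TransD | $\mathcal D(E(K))\subseteq E(K)$ |
| TransU | $\mathcal U(E(r_\beta,r_\beta,g_\beta,r_\beta))\subseteq E(K)$ |
| ConcatC | $\mathcal C(E(K))\subseteq E(K)$ |

*Figure 1. The equational theory of Zakowski et al. [2020].*

**Definition 2.1 (Admissible closure).** A closure $clo$ is *admissible* if some $E$ satisfies the rules of Figure 1 together with $clo(E(K))\subseteq E(K)$.

This is the notion of consistency under which Zakowski et al. reject the companion. Any closure below an admissible one is admissible. Our results hold whether the rules are required for all $K$ or only under the usual invariant $r_\beta\subseteq r_\tau\subseteq g_\tau\subseteq g_\beta$.

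### 2.3 Handlers

**Definition 2.2 (Handler).** A *handler* $h$ is a deterministic finite-state transducer with an initial state and a finite alphabet $\Sigma\subseteq\mathbb N$.

- On an event in $\Sigma$, it emits one symbol of $\Sigma\cup\{\tau\}$ and updates its state. If it emits $\tau$, it *hides* the event.
- It copies every other event, and the next state then depends only on the current one.
- It copies $\tau$ and $\epsilon$ without changing state.

For a set $H$ of handlers, let
$$\mathit{ctx}_H(R)=\{(h(s),h(t))\mid h\in H,\ (s,t)\in R\}.$$
We call $H$ admissible when $\mathit{ctx}_H$ is.

For a word $w$, we write $h(w)$ for the trace of $h(w\epsilon)$. This function preserves the prefix order. Handlers preserve $\approx$, by the description of $\approx$ through traces. In ordinary coinduction they can all be used together.

**Lemma 2.3 (Handlers are below the companion).** For every $H$, we have $\mathit{ctx}_H\sqsubseteq\mathrm{cpn}_{\mathtt{euttF}}$.

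*Proof.* Define $clo\sqsupseteq\mathit{ctx}_H$ by letting each handler start in any state, the same on both streams. We show $clo\circ\mathtt{euttF}\sqsubseteq\mathtt{euttF}\circ clo$ by induction on the definition of $\mathtt{euttF}$. On a pair $ax$, both copies emit the same symbol and move to the same state. The other cases hold because $\tau$ and $\epsilon$ are copied. ∎

### 2.4 Example: Two Handlers That Conflict

Let $h_0$ copy every stream whose first event is not $0$. Otherwise it renames that event to $1$, hides the second event if it is $0$, and copies the rest. Define $h_1$ by exchanging $0$ and $1$. Thus $h_0(00)=1$ and $h_1(11)=0$.

For a word $w$, put $x_w=(w\epsilon,\,w\tau^\omega)$. This pair is never in $\approx$. Yet with both handlers available, Figure 2 proves that $X=\{x_1\}$ is contained in $\approx$.

$$
\begin{array}{lll}
&x_1\in{\approx}\\
\Leftarrow& x_1\in E(\emptyset,\emptyset,X,X)&\text{Init, Acc}\\
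\Leftarrow& x_{00}\in E(\emptyset,\emptyset,X,\emptyset)&\text{TransU, up to }h_0\\
\Leftarrow& x_{0}\in E(X,X,X,X)&\beta\text{-Step}\\
\Leftarrow& x_{11}\in E(X,X,X,X)&\text{TransU, up to }h_1\\
\Leftarrow& x_{1}\in E(X,X,X,X)&\beta\text{-Step}\\
\Leftarrow& x_1\in X&\text{Base}
\end{array}
$$

*Figure 2. A contradiction from $h_0$ and $h_1$ together.*

Neither handler causes a contradiction alone. To prove this, we need a way to construct models of the rules.

## 3 Admissibility via Rankings

A ranking measures how close a false equation comes to being true. It has a major component, which visible guards increase, and a minor one, which rewriting by $\approx$ may destroy.

**Definition 3.1 (Ranking).** Let $\kappa=(\rho,\sigma)$ assign a pair of ordinals to each $x\notin{\approx}$, and put $\kappa(x)=\infty$ for $x\in{\approx}$. Order these values lexicographically, with $\infty$ on top. The *levels* of $\kappa$ are the sets $L_k=\{x\mid\kappa(x)\ge k\}$, including $L_\infty={\approx}$. We call $\kappa$ a *ranking for* $clo$ if:

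1. $\rho(s,t)$ depends only on the $\approx$-classes of $s$ and $t$;
2. $\rho(ax)>\rho(x)$ and $\kappa(\tau x)>\kappa(x)$ for all $x\notin{\approx}$ and all events $a$;
3. every level is closed under $\mathcal D$, $\mathcal C$ and $clo$.

The *length* of $\kappa$ is the order type of its values other than $\infty$.

**Theorem 3.2 (Representation).** For any closure $clo$, the following are equivalent.

- (a) $clo$ is admissible.
- (b) $clo$ has a ranking.
- (c) There is a functor $F$ with $\nu F={\approx}$ such that $clo\sqsubseteq\mathrm{cpn}_F$ and $\mathrm{cpn}_F$ is admissible.

When they hold, the least length in (b) equals the least closure ordinal in (c).

*Proof.* **(a) implies (b).** Let $E$ witness admissibility. Call a relation *closed* if it contains $\approx$ and is closed under $\mathcal D$, $\mathcal C$ and $clo$. The values of $E$ are closed, as are $\top$ and all intersections of closed relations. By closure under $\mathcal C$, a closed $R$ contains $\tau R$ and $aR$.

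For $B\subseteq A$, abbreviate $E(\emptyset,\emptyset,A,B)$ to $E[A,B]$. Base, the two step rules and TransU give
$$aA\subseteq E[A,\emptyset],\qquad \tau B\subseteq E[A,B],\qquad E[A,\emptyset]\subseteq\mathcal U(E[A,\emptyset])\subseteq E[A,B].\tag{1}$$

Define $A_0=\top$ and $A_{\alpha+1}=A_\alpha\cap E[A_\alpha,\emptyset]$, with intersections at limits. Each $A_\alpha$ is closed. By (1), it is also closed under $\mathcal U$, and $aA_\alpha\subseteq A_{\alpha+1}$.

The sequence stabilizes at some $A$ with $A\subseteq E[A,\emptyset]\subseteq E[A,A]$. Acc and Init then give $A={\approx}$. So each $x\notin{\approx}$ lies in $A_\alpha\setminus A_{\alpha+1}$ for a unique $\alpha$, which we call $\rho(x)$.

Now fix $\alpha$. Define $B_0=A_\alpha$ and $B_{\gamma+1}=B_\gamma\cap E[A_\alpha,B_\gamma]$, with intersections at limits. Each $B_\gamma$ is closed. By (1), it contains $A_{\alpha+1}$, and $\tau B_\gamma\subseteq B_{\gamma+1}$.

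This sequence stabilizes at some $B\subseteq E[A_\alpha,B]=E[A_\alpha\cup B,B]$. Acc gives $B\subseteq E[A_\alpha,\emptyset]$, so $B=A_{\alpha+1}$. When $\rho(x)=\alpha$, let $\sigma(x)$ be the $\gamma$ with $x\in B_\gamma\setminus B_{\gamma+1}$. Then $L_{(\alpha,\gamma)}=B_\gamma$, and the properties just listed are conditions 1–3.

**(b) implies (a).** Each pair $y\notin{\approx}$ occurring in $K$ contributes a *threshold* for each position in which it occurs:

| Position of $y$ | $r_\beta$ | $r_\tau$ | $g_\tau$ | $g_\beta$ |
|---|---|---|---|---|
| Threshold | $(\rho(y),0)$ | $(\rho(y),\sigma(y))$ | $(\rho(y),\sigma(y)+1)$ | $(\rho(y)+1,0)$ |

Let $m(K)$ be the least threshold, or $\infty$ if there is none, and put $E(K)=L_{m(K)}$. Init, Final and Base are immediate. Condition 3 gives TransD, ConcatC and closure under $clo$. In the remaining rules, pairs in $\approx$ need no argument.

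- *Acc.* Take $x\in X$ with least $\kappa(x)$. It reaches some threshold of the enlarged tuple. All thresholds contributed by $X$ exceed $\kappa(x)$, so $\kappa(x)\ge m(K)$.
- *$\tau$-Step.* Let $x$ reach a threshold of $(r_\beta,g_\tau,g_\beta,g_\tau)$. If it comes from $r_\beta$ or $g_\beta$, it is a threshold of $K$, and $\tau x$ reaches it too. Otherwise $\kappa(x)\ge\kappa(y)$ for some $y\in g_\tau$, so $\kappa(\tau x)\ge(\rho(y),\sigma(y)+1)$.
- *$\beta$-Step.* The premise gives $\rho(x)\ge\rho(y)$ for some $y\in g_\beta$. Hence $\rho(ax)\ge\rho(y)+1$.
- *TransU.* The value $m(r_\beta,r_\beta,g_\beta,r_\beta)$ is at least $m(K)$, and it is $\infty$ or of the form $(\alpha,0)$. By condition 1, its level is closed under $\mathcal U$.

**(b) implies (c).** Let the ranking have length $\lambda$. List its distinct levels in decreasing order as $(T_\xi)_{\xi\le\lambda}$. Then $T_0=\top$, $T_\lambda={\approx}$, and the limit members are the intersections of their predecessors.

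Let $\xi(R)$ be the greatest $\xi$ with $R\subseteq T_\xi$, and put $F(R)=T_{\min(\xi(R)+1,\lambda)}$. This functor has approximants $T_\xi$ and closure ordinal $\lambda$. Hence $\mathrm{cpn}_F(R)=T_{\xi(R)}\supseteq clo(R)$. The given ranking is also a ranking for $\mathrm{cpn}_F$, which is therefore admissible.

**(c) implies (a)** by downward closure.

For the last claim, we have just obtained a functor with closure ordinal $\lambda$ from a ranking of length $\lambda$. Conversely, given $F$ as in (c), take a ranking for $\mathrm{cpn}_F$. It is a ranking for $clo$. Its levels are closed under $\mathrm{cpn}_F$, so they are approximants of $F$. Its length is therefore at most the closure ordinal of $F$. ∎

We call the common ordinal of Theorem 3.2 the *height* of $clo$.

## 4 Handlers and Descents

For handlers, the four knowledge parameters and the internal steps can be eliminated. What remains is the sequence of words seen in Figure 2.

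**Definition 4.1 (Descent).** The *steps* of $H$ are the *guard steps* $aw\to w$ and the *handler steps* $h(w)\to w$ for $h\in H$. A *descent* is an infinite sequence of steps that includes infinitely many guard steps.

Write $u\gg v$ if some finite sequence of steps, including a guard step, leads from $u$ to $v$. There is no descent exactly when $\gg$ is well-founded. In that case, put
$$\mathrm{rk}(u)=\sup\{\mathrm{rk}(v)+1\mid u\gg v\},\qquad \theta(H)=\sup_u\,(\mathrm{rk}(u)+1).$$
The function $\mathrm{rk}$ is the least ordinal-valued function that decreases along guard steps and does not increase along handler steps. Its values are exactly the ordinals below $\theta(H)$.

**Theorem 4.2 (Descent criterion).** A set $H$ of handlers is admissible if and only if it has no descent. Its height is then $\omega\cdot\theta(H)$.

*Proof.* Take a ranking for $\mathit{ctx}_H$. Applying $h$ to $x_w$ gives a pair that is componentwise weakly bisimilar to $x_{h(w)}$. Hence
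$$\rho(x_{h(w)})\ge\rho(x_w),\qquad\rho(x_{aw})>\rho(x_w).$$
So there is no descent, and the values of $\rho$ have order type at least $\theta(H)$. For any $x\notin{\approx}$, the pairs $\tau^nx$ have equal $\rho$ and strictly increasing $\kappa$. The length is therefore at least $\omega\cdot\theta(H)$.

Conversely, suppose there is no descent. Let $\mathrm{rk}^*(w)$ be the maximum of $\mathrm{rk}$ over the prefixes of $w$. It is monotone in the prefix order. Applying $a$ or $h$ to a prefix that attains the maximum shows
$$\mathrm{rk}^*(aw)>\mathrm{rk}^*(w),\qquad\mathrm{rk}^*(h(w))\ge\mathrm{rk}^*(w).$$

For $x\notin{\approx}$, the longest common prefix $w_x$ of the two traces is finite. Put $\rho(x)=\mathrm{rk}^*(w_x)$. Let $\sigma(x)$ be the greatest $n$ such that both streams begin with $\tau^n$. It exists because they are not both $\tau^\omega$.

Conditions 1 and 2 are clear. For condition 3, all three closures preserve $\approx$. It remains to check that they do not lower $\kappa$ when neither the original pair nor the new one is in $\approx$.

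- The closure $\mathcal D$ preserves $\rho$ and does not lower $\sigma$.
- For $\mathcal C$, the prefixes $p\approx p'$ must be finite, since otherwise the new pair is in $\approx$. If their trace is nonempty, $\rho$ increases. If it is empty, we have an instance of $\mathcal D$.
- For a handler $h$, the word $h(w_x)$ is a common prefix of the new traces, so $\rho$ does not decrease. Leading $\tau$s are copied, so $\sigma$ does not decrease either.

The values of this ranking lie in $\theta(H)\times\omega$, so its length is at most $\omega\cdot\theta(H)$. ∎

Two cases are immediate. If no handler hides an event, then $\mathrm{rk}(w)=|w|$, and $H$ is admissible with height $\omega^2$. If a handler hides a first event $a$, then $\langle\rangle\to a\to\langle\rangle$ repeats into a descent. In particular, a one-state handler is admissible exactly when it hides nothing.

**Theorem 4.3 (No greatest base closure).** The handlers $h_0$ and $h_1$ are each admissible, but no admissible closure contains both $\mathit{ctx}_{\{h_0\}}$ and $\mathit{ctx}_{\{h_1\}}$.

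*Proof.* Give the event $0$ cost $1$ and every other event cost $2$. Applying $h_0$ never lowers the total cost of a word. Cost therefore does not increase along the handler steps $h_0(w)\to w$, and it decreases along guard steps. So $h_0$ has no descent, and symmetrically neither does $h_1$. Figure 2 proves the second claim. ∎

## 5 The Complexity of Admissibility

We now simulate counter machines by descents. There are two obstacles. A handler cannot reject an input, and guard steps can remove any letter at any time. The simulation must therefore tolerate arbitrary and truncated words.

Most deviations will consume a control letter, of which any word has finitely many. The remaining ones will lose an end marker, after which the simulation stops.

### 5.1 Counter Machines

A *machine* $M$ has finitely many locations, including a distinguished $\ell_0$, and counters $1,\dots,k$. It has finitely many instructions $\iota=(\ell,op,\ell')$, with *source* $\ell$ and *target* $\ell'$, and it may be nondeterministic.

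The operations are `inc j`, `dec j`, `zero j` and `mov i j`. The test `zero j` blocks unless counter $j$ is zero. The operation `mov i j` decrements $i$ and increments $j$. Decrementing an empty counter blocks. We require that no target of a `mov` be the source of a `mov`. This operation is needed only in Section 6.

A *round* is a nonempty run from $\ell_0$ to its next visit to $\ell_0$. A run is *recurrent* if it visits $\ell_0$ infinitely often. Runs may start at any location with any counter values.

### 5.2 The Handlers

The *data letters* are $c_1,\dots,c_k$ and a fuel letter $\square$. Let $\Gamma$ consist of the data letters and a marker $\#$. The *control letters* are $\star$, an error letter $z$, and two letters $\iota^0,\iota^1$ for each instruction $\iota$.

An instruction is executed by sweeping over the data and rewriting one letter as follows.

| Operation of $\iota$ | `inc j` | `dec j` | `zero j` | `mov i j` |
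|---|---|---|---|---|
| $\mathrm{in}(\iota)$ | $\square$ | $c_j$ | $\square$ | $c_i$ |
| $\mathrm{out}(\iota)$ | $c_j$ | $\langle\rangle$ | $\langle\rangle$ | $c_j$ |

A *rule* is a tuple $\delta=(q,a,b,q')$ of one of three kinds.

- **Copy:** $(q,a,a,q)$ for a control letter $q\ne z$ and a data letter $a$. We exclude $a=c_j$ when $q$ belongs to an instruction `zero j`.
- **Act:** $(\iota^0,\mathrm{in}(\iota),\mathrm{out}(\iota),\iota^1)$.
- **Turn:** $(q,\#,\#,q')$, where $q$ is $\star$ or some $\iota^1$, and $q'$ is $\star$ or some $\iota'^0$. The target of $q$ must be the source of $q'$, where $\star$ has source and target $\ell_0$. We exclude $q=q'=\star$.

The alphabet consists of $\Gamma$, the control letters, and one new letter for each rule. These are coded as distinct events, with the codes of $\star$, $\#$ and $\square$ independent of $M$.

Suppose $b,e\in\Gamma$ and $u$ contains no $\#$. Put
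$$\mathrm{del}_b(u\,\#\,e\,v)=\begin{cases}u\,\#\,v&\text{if }e=b,\\ u\,\#\,z\,v&\text{if }e\ne b.\end{cases}$$
In all other cases, including $b=\langle\rangle$, put $\mathrm{del}_b(w)=w$. Figure 3 defines two handlers.

$$
\begin{array}{lll}
\mathit{step}_M(\delta\,q'\,w)&=q\,a\,\mathrm{del}_b(w)&\text{for }\delta=(q,a,b,q')\\
\mathit{step}_M(\delta\,w)&=q\,w&\text{for }\delta=(q,a,b,q'),\ w\text{ not starting with }q'\\
\mathit{step}_M(w)&=w&\text{otherwise}\\[6pt]
\mathit{fill}(\star\,u\,\#\,\square\,v)&=\star\,u\,\#\,v&\text{if }u\text{ contains no }\#\\
\mathit{fill}(w)&=w&\text{otherwise}
\end{array}
$$

*Figure 3. The handlers used in the simulation.*

Both functions are computed letter by letter with finite memory and no lookahead. The only event that either can hide is the one just after the marker it searches for. The handler $\mathit{fill}$ has four states and does not depend on $M$.

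Let $h_M$ behave as $\mathit{fill}$ if the first event is $\star$, and as $\mathit{step}_M$ otherwise. It also hides at most one event. Apart from trivial steps $w\to w$, the sets $\{h_M\}$ and $\{\mathit{fill},\mathit{step}_M\}$ have the same steps.

### 5.3 Analysis of the Steps

A *configuration* is a word that starts with a control letter. We define two kinds of *moves* between configurations:
$$
\begin{array}{lll}
\text{refill:}&\star\,u\,\#\,v\ \Rightarrow\ \star\,u\,\#\,\square\,v&\text{if }u\text{ contains no }\#;\\
\text{rule move:}&q\,a\,w\ \Rightarrow\ q'\,w'&\text{for a rule }(q,a,b,q').
\end{array}
$$
In a rule move, $w'$ results from *pushing* $b$ onto $w$. If $b=\langle\rangle$, this means $w'=w$. Otherwise there are two possibilities.

- The push is *exact*: $b$ is inserted just after the first $\#$ of $w$.
- The push is *lost*: $w'=w$. This is allowed only if $w$ has no $\#$, or its first $\#$ is not immediately followed by a letter of $\Gamma$.

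Let $\|w\|$ be the number of control letters in $w$. A step is *proper* if it changes the word and preserves this number.

**Lemma 5.1 (Proper steps).** No step of $\{\mathit{fill},\mathit{step}_M\}$ increases $\|\cdot\|$. The proper steps are exactly:

1. the guard steps that remove a letter other than a control letter;
2. the refills, which are steps of $\mathit{fill}$;
3. the steps $x\to\delta y$ of $\mathit{step}_M$, where $x\Rightarrow y$ is a move by the rule $\delta$.

*Proof.* The claims for guard steps and for $\mathit{fill}$ are immediate. The third equation for $\mathit{step}_M$ gives trivial steps. In the second, the output has one more control letter than the input, so the step lowers $\|\cdot\|$. The same holds in the first when $\mathrm{del}_b$ emits $z$. The remaining instances of the first equation are exactly those in item 3. ∎

The only proper step from $\delta y$ is the guard step to $y$. An infinite sequence of proper steps from a configuration is therefore a sequence of moves, with one guard step for each rule move.

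The *data prefix* of a configuration $qw$ is the longest prefix of $w$ made of data letters. The configuration is *open* if this prefix is followed by $\#$. Letters are only ever inserted after a $\#$, which has three consequences:

- a refill preserves the data prefix;
- a copy or act move shortens it;
- these three kinds of move do not affect whether the configuration is open.

Turns apply only to open configurations. A *sweep* consists of a turn and the moves that follow it before the next turn.

**Lemma 5.2 (Faithful sweeps).** In a sequence of moves, consider a turn into the control letter $q$ that is followed by at least two more turns. Its sweep leads from a configuration $p\,\#\,u\,\#\,v$ to a configuration $p'\,\#\,u'\,\#\,v$, where $u$ and $u'$ consist of data letters. Moreover:

- If $q=\star$, then $p'=\star$. Up to order, $u'$ is $u$ with one extra $\square$ for each refill.
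- If $q=\iota^0$, then $p'=\iota^1$. Up to order, $u'$ is $u$ with one $\mathrm{in}(\iota)$ replaced by $\mathrm{out}(\iota)$. If $\iota$ tests `zero j`, then $u$ contains no $c_j$.

*Proof.* Write the turn as $p\,\#\,w\Rightarrow q\,w'$. Since another turn follows, $qw'$ is open. Hence $w=u\,\#\,v$ for a word $u$ of data letters.

Suppose the push of $\#$ is lost. Then $v$ does not start with a letter of $\Gamma$. The rest of the sweep removes $u$ and inserts only data letters after the first $\#$. The next turn therefore applies to some $p'\,\#\,u'v$ with $u'$ made of data letters. Its result is not open, which contradicts the existence of a third turn.

So $w'=u\,\#\,\#\,v$. For the rest of the sweep, the first $\#$ is followed by a letter of $\Gamma$, and no push is lost. The claims now follow from the rules. In particular, there is no turn from $\iota^0$, so an instruction sweep uses its act rule exactly once. ∎

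For a counter vector $\vec n$, let $W(\vec n)$ be the set of words $\star\,\#\,u\,\#$ in which $u$ consists of exactly $n_j$ copies of each $c_j$.

**Lemma 5.3 (Simulation).** For every machine $M$:

1. If a round of $t$ instructions leads from $\vec n$ to $\vec n'$, then every word of $W(\vec n)$ reaches a word of $W(\vec n')$ by steps of $\{\mathit{fill},\mathit{step}_M\}$, at least $t$ of them guard steps.
2. The handlers $\mathit{fill}$ and $\mathit{step}_M$ are each admissible.
3. The set $\{\mathit{fill},\mathit{step}_M\}$, and equivalently $\{h_M\}$, is admissible if and only if $M$ has no recurrent run.

*Proof.* For item 1, refill once for each `inc` or `zero` instruction of the round. Perform one sweep for each instruction, then a final $\star$-sweep, making all pushes exact. This uses up all the fuel. It follows that a recurrent run yields a descent.

Now consider a descent for any subset of the two handlers. By Lemma 5.1, $\|\cdot\|$ is eventually constant. Discard an initial segment and all trivial steps, so that every step is proper. Outside configurations only guard steps are proper, so a configuration is eventually reached. From there we obtain a sequence of moves with infinitely many rule moves. This is impossible with $\mathit{fill}$ alone.

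There are infinitely many turns, since the other rule moves shorten the data prefix and refills preserve it. Lemma 5.2 thus applies to every sweep. The numbers of letters $c_j$ in the successive words $u$ describe a run of $M$. The $\star$-sweeps occur only at $\ell_0$ and are never consecutive, so this run is infinite.

Count $2$ for each $\square$ in $u$ and $1$ for each other letter. The total decreases at every `inc`, `dec` and `zero`. It is unchanged by a `mov` and by a $\star$-sweep without refills. Two `mov` instructions are never consecutive. Hence infinitely many $\star$-sweeps contain a refill.

This is impossible with $\mathit{step}_M$ alone. With both handlers, it shows that the run is recurrent. Theorem 4.2 now gives items 2 and 3. ∎

### 5.4 The Lower Bound

**Theorem 5.4 (Complexity of admissibility).** Admissibility of a finite set of handlers is $\Pi^1_1$-complete. It remains $\Pi^1_1$-hard in each of the following cases.

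1. The set consists of one handler, which hides at most one event of any stream.
2. The set is $\{\mathit{fill},h\}$, where $\mathit{fill}$ is the fixed admissible handler above, and $h$ is admissible and hides at most one event of any stream.

*Proof.* The steps are decidable, so the existence of a descent is a $\Sigma^1_1$ property. Theorem 4.2 gives the upper bound.

Given a recursively enumerable relation $\prec$ on $\mathbb N$, construct a machine $M$ that behaves as follows when it leaves $\ell_0$ with $m$ in its first counter. It clears the other counters, guesses a number $n$, and runs a semidecision procedure for $n\prec m$. On success, it returns to $\ell_0$ with the vector $(n,0,\dots,0)$.

This machine has a recurrent run exactly when $\prec$ has an infinite descending chain. By Lemma 5.3, the maps sending $\prec$ to $\{h_M\}$ and to $\{\mathit{fill},\mathit{step}_M\}$ are the required reductions. ∎

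**Corollary 5.5 (No complete criterion).** Any arithmetical, or even $\Sigma^1_1$, condition on handlers that implies admissibility fails for some admissible handler that hides at most one event.

*Proof.* Otherwise admissibility of the handlers $h_M$ would be a $\Sigma^1_1$ property of $M$, and a $\Pi^1_1$-hard set is not $\Sigma^1_1$. ∎

The corollary applies, for example, to provable admissibility in any sound, recursively axiomatized system.

## 6 The Ordinal Cost of Recovering the Companion

By Theorem 3.2, every admissible set of handlers can be treated with the companion of a suitable functor. We now determine the heights that this requires. The first step is a constraint that comes from the finiteness of the alphabet.

**Lemma 6.1 (Ranks add).** If $H$ is finite and admissible, then the ordinals below $\theta(H)$ are closed under addition.

*Proof.* Fix a word $v$. Let $V$ be the finite set of words of length at most $|v|$ over the letters of $v$ and the alphabets of $H$. We prove by induction on $\mathrm{rk}(u)$ that
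$$\max_{v'\in V}\mathrm{rk}(uv')\ \ge\ \mathrm{rk}(v)+\mathrm{rk}(u).$$
For $\mathrm{rk}(u)=0$, take $v'=v$.

Otherwise, consider any $u_1$ with $u\gg u_1$. Then $u=G(u_1)$, where $G$ is a composite of handlers and at least one map $w\mapsto aw$. By induction, some $v_1\in V$ has $\mathrm{rk}(u_1v_1)\ge\mathrm{rk}(v)+\mathrm{rk}(u_1)$.

Handlers emit at most one event for each event they read, so $G(u_1v_1)=uv'$ for some $v'\in V$. Since $uv'\gg u_1v_1$, the maximum is at least $\mathrm{rk}(v)+\mathrm{rk}(u_1)+1$. Taking the supremum over $u_1$ completes the induction. ∎

**Theorem 6.2 (Spectrum of heights).** The heights of admissible finite sets of handlers are exactly the ordinals
$$\omega^\gamma\qquad\text{with }2\le\gamma<\omega_1^{CK}.$$
Each is attained by a single handler that hides at most one event of any stream.

*Proof.* Let $H$ be finite and admissible. The relation $\gg$ is recursively enumerable, so $\theta(H)<\omega_1^{CK}$. Also $\theta(H)\ge\omega$. By Lemma 6.1, $\theta(H)=\omega^\xi$ for some $1\le\xi<\omega_1^{CK}$. By Theorem 4.2, the height is $\omega^{1+\xi}$.

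Conversely, the identity handler has height $\omega^2$. For $\gamma>2$, write $\gamma=2+\xi$ and put $\alpha=\omega^\xi$. Choose a computable well-order $\prec$ of $\mathbb N$ of type $\alpha$, and let $\mathrm{pos}(m)<\alpha$ be the position of $m$.

We build a machine $M$ with a *budget*, the sum of counters 2 and 3. These counters are used only in zero tests and in `mov` instructions between the two of them. The budget is therefore constant. It can still be read, by moving it back and forth while incrementing a work counter. Tests of an empty work counter separate consecutive `mov` instructions where necessary.

Suppose a round starts with $m$ in the first counter and budget $\bar m$. The machine clears its work counters, checks that $m\preceq\bar m$, guesses $n$, and checks that $n\prec m$. It then idles for any finite number of instructions and returns with the vector $(n,\bar m,0,\dots,0)$. There is no recurrent run, so $h_M$ is admissible.

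We claim that $\mathrm{rk}(w)\ge\omega\cdot\mathrm{pos}(m)$ for all $w\in W(m,\bar m,0,\dots,0)$ with $m\preceq\bar m$. Indeed, Lemma 5.3(1) and induction on $\mathrm{pos}(m)$ give
$$\mathrm{rk}(w)\ge\omega\cdot\mathrm{pos}(n)+t\qquad\text{for all }n\prec m\text{ and }t\in\mathbb N.$$
Hence $\theta(\{h_M\})\ge\omega\cdot\alpha$. Appendix A proves the reverse inequality. The height is then $\omega\cdot\omega\cdot\alpha=\omega^\gamma$. ∎

## 7 Discussion and Related Work

**The base closure and the companion.** The closest result is that of Zakowski et al. [2020, Section 5.4], who show that the usual companion is inadmissible. They attribute the failure to nonstructural pairs in the companion. Figure 2 shows that ordinary up-to-context reasoning already suffices to cause it.

Their statement also allows an arbitrary closure to be applied under visible events in the functor, and this generality needs a restriction. Define $F$ like $\mathtt{euttF}$, but with $a\,\mathcal U(R)$ in place of $aR$. For the ranking of Theorem 4.2 with $H=\emptyset$, padding with $\tau$s gives $\mathcal U(L_{(k,j)})=L_{(k,0)}$. Unfolding $F$ then gives $F(L_{(k,j)})=L_{(k,j+1)}$. The approximants of $F$ are thus the levels of this ranking, and its companion is admissible. Their argument is correct for $\mathtt{euttF}$ itself.

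Our lower bound concerns consistency with the rules, however a model is constructed. It does not concern the complexity of weak compatibility, their sufficient condition for starting a `gpaco` proof.

**Combining up-to techniques.** It is well known that sound techniques need not compose [Sangiorgi 1998; Pous and Sangiorgi 2011]. The standard remedy is to stay below the companion. Theorems 4.3 and 5.4 show that this remedy fails for `euttG`, since every technique involved is already below the companion.

Pous [2007] allows different techniques after internal and visible steps, and justifies others by termination hypotheses. Biernacki et al. [2019] construct diacritical companions for two kinds of step, and Zakowski et al. suggest fitting `euttG` into that framework. We do not settle whether this can be done. Theorem 4.3 does show that no single admissible closure obtained in that way can contain all the others.

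**Productivity and termination.** Absence of descents is a relative termination property. It is close in spirit to the absence of divergence in the unique-solution theorems of Durier et al. [2019], which build on work of Roscoe. Their conditions are sufficient for a given system of equations. Theorem 4.2 is an exact condition for a proof rule that is available in every derivation.

Strong productivity and dependency-pair problems are known to be $\Pi^1_1$-complete for general rewrite systems [Endrullis et al. 2009, 2011]. In our setting the input is a total deterministic transducer that loses at most one event, and the proof controls where guards occur. Lemmas 5.1 and 5.2 address these restrictions.

**Other related work.** Several ingredients are classical. The rankings of Section 3 follow the idea of signatures for nested fixed points [Streett and Emerson 1989]. Recurrence is a standard source of analytical hardness [Harel 1986; Alur and Henzinger 1994]. Enforcing it by finitely replenished fuel comes from the connection between fairness and countable nondeterminism [Apt and Plotkin 1986]. Khoussainov and Minnes [2009] show that automatic well-founded relations have heights unbounded in $\omega_1^{CK}$.

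We know of no earlier complexity bound or classification of heights for extensions of `euttG`. Our results are stated for streams, and we leave the corresponding characterization for branching interaction trees open.

## A Appendix: The Upper Bound in Theorem 6.2

Let $M$ and $\alpha$ be as in that proof. The ordinal $\alpha$ is infinite and closed under addition. Fix a word $w_0$. We prove $\mathrm{rk}(w_0)<\omega\cdot\alpha$.

**Bounding the budget.** Let $N(w)$ be $\|w\|$ plus the number of letters $c_2$ and $c_3$ in $w$. No step increases $N$. Indeed, a rule pushes $c_2$ or $c_3$ only when it also removes one of them, and the only other step that can introduce one does so in place of a $z$.

From now on, consider only words with $N(w)\le N_0=N(w_0)$. This set is closed under steps. Put
$$\alpha_0=\max_{\bar m\le N_0}\mathrm{pos}(\bar m)<\alpha,$$
where $\le$ is the usual order on $\mathbb N$.

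**Counting entries.** An *entry* is a turn into $\star$. For configurations, write $x\rhd y$ if a sequence of moves ending with an entry leads from $x$ to $y$. Let $\mathrm{val}(y)=\mathrm{pos}(m)$, where $m$ is the number of letters $c_1$ in the data prefix of $y$.

Suppose $x\rhd y_1\rhd y_2\rhd y_3$. There are at least two turns after $y_2$, so Lemma 5.2 applies to every turn up to the one that produces $y_2$. The moves from $y_1$ to $y_2$ therefore simulate one or more rounds with budget at most $N_0$. Hence
$$\mathrm{val}(y_2)<\mathrm{val}(y_1)\le\alpha_0.$$

So $\rhd$ is well-founded. Let $d$ be its rank function. For $y$ produced by an entry, induction gives $d(y)\le1+\mathrm{val}(y)$, and $d(y)\ge2$ implies $\mathrm{val}(y)\le\alpha_0$. Every configuration $x$ thus satisfies
$$d(x)\le\alpha_1,\qquad\text{where }\alpha_1=1+\alpha_0+1<\alpha.$$

**Counting moves between entries.** If $x$ starts with $\star$, let $\mathrm{loc}(x)$ be $\omega$ plus the length of its data prefix. Otherwise, let $\mathrm{loc}(x)$ be the greatest length of a sequence of moves from $x$ that contains no entry.

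This greatest length exists by König's lemma. Each configuration has finitely many moves, and such a sequence contains no refill. An infinite one would be a descent for $\mathit{step}_M$ alone, contradicting Lemma 5.3(2).

Put
$$o(x)=(\omega\cdot2)\cdot d(x)+\mathrm{loc}(x),\qquad \eta=(\omega\cdot2)\cdot(\alpha_1+1).$$
Then $o(x)<\eta$. No move increases $d$, and entries decrease it. Refills preserve $\mathrm{loc}$, and all rule moves other than entries decrease it. So $o$ decreases at rule moves and does not increase at refills.

**Arbitrary words.** Write $w=px$, where $p$ contains no control letter and $x$ is a configuration or is empty. With $o(\langle\rangle)=0$, put
$$O(w)=\eta\cdot\|w\|+o(x)+|p|.$$
Since $\eta$ is a limit ordinal, $o(x)+|p|<\eta$. Every step that lowers $\|w\|$ therefore lowers $O$. The other nontrivial steps are those of Lemma 5.1:

- a proper guard step lowers $|p|$, and hence $O$;
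- a refill does not increase $O$;
- a step $x\to\delta y$ does not increase $O$, because $o(y)+1\le o(x)$.

By minimality of $\mathrm{rk}$,
$$\mathrm{rk}(w_0)\le O(w_0)<\eta\cdot(N_0+1)<\omega\cdot\alpha.\qquad∎$$
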